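# Limits of Network Feedback and Normalisation in Regret-Based RAT Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The RLNF algorithm of Nguyen, Nguyen and White modifies regret matching for radio access technology (RAT) selection: it normalises the regrets and lets network feedback alter the switching probabilities. We determine how far such modifications can go. We consider rules that map the exact regrets for the current base station, and a signal attached to that station, to switching probabilities, subject to regularity, sign and inertia conditions. Such a rule converges in self-play to the correlated equilibria of every finite game, under every feedback policy, if and only if it ignores the signal and is a gradient. With exact feedback and no exploration, RLNF fails with positive probability in one fixed game with general payoffs, by a margin that does not shrink with its regularisation constant. For two-action rules, any dependence on the signal can cause failure with just two users and two base stations. Among rules proportional to the regrets, only Euclidean normalisations always converge, and the sharp bound on their switching probabilities is $1/\sqrt{m-1}$ for $m$ actions.**

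***Index Terms*—RAT selection, network feedback, regret matching, correlated equilibrium, differential inclusion.**

## I. Introduction

A mobile device can often reach several base stations (BSs), and its throughput at each depends on the choices of other devices. Regret matching [2], [3] is a simple distributed way to choose. A user moves from BS $j$ to BS $k$ with probability proportional to its regret for not having used $k$ in place of $j$. If all users do so, their empirical play approaches the set of correlated equilibria (CE).

The proportionality constant is small, so users react slowly. Reinforcement Learning with Network-Assisted Feedback (RLNF) [1] addresses this in two ways. It divides each row of regrets by its sum, and it combines the result with feedback that the operator may tune. Its authors doubt that the classical proof extends readily to their normalisation, and they argue for convergence by another route. This raises a design question: which normalisations, and which uses of feedback, keep the guarantee?

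We answer it for the admissible rules defined in Section III. Our contributions are these:

1) *A Characterisation:* An admissible rule converges in every finite game and under every feedback policy exactly when each row of it is a gradient that ignores the feedback. Necessity is the main result.

2) *A Counterexample With Perfect Feedback:* In one fixed game, the RLNF normalisation leaves a user with constant regret for all small values of its parameter $\epsilon$.

3) *A Two-User Counterexample:* Every admissible two-action rule that reacts to feedback fails, under a suitable feedback policy, in a network with two users, two BSs and the standard throughput models.

4) *A Sharp Limit on Switching:* A proportional rule that always converges moves to any given BS with probability below $1/\sqrt{m-1}$. A repaired version of RLNF approaches this bound.

All three failure results assume exact regrets and hold with positive probability. The first two use general payoff tables, many users and no forced exploration.

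Section II reviews earlier work, and Section III sets up the model. Section IV states the theorems, Section V applies them, and Section VI concludes. The main proofs are in the appendices.

## II. Related Work

### A. Potentials in Regret-Based Learning

Potentials are a standard sufficient condition for vanishing regret [4], [6], [7]. Cahn [5] extends the switching procedure of [2] to nonlinear functions of the individual regrets, and to a single user whose opponents react slowly. Our sufficiency result is a modest extension of this work. Its averaging argument is of the kind used in [2] and [8].

The closest negative result that we know is due to Hart and Mas-Colell [4]. They show by example that integrability cannot simply be dropped from their approachability theorem. That example concerns one vector field and an unrestricted opponent. We show that *every* admissible non-gradient switching rule fails, and that it fails in self-play.

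The distinction between the two settings matters for normalisation. The strategies of [4] depend only on the direction of a gradient, so rescaling it is harmless. Rescaling the rows of a switching rule separately changes its stationary distribution.

### B. Using External Inputs to Steer Learners

Learners can be steered by payments [10] or by a strategic opponent [11]. Here the network changes no payoff, and every opponent is a learner.

To make learners act as a controller, we draw on three ideas. No-regret play approximates fictitious play [9], games can encode prescribed dynamics [12], and two-action players can encode a number in unary [13]. The two-user example uses Blackwell's steering argument [14].

## III. Game Model

### A. RAT Selection Model

A finite game is played repeatedly. User $A$ has actions $1,\dots,m$, with $m\ge2$, and payoff $U(i,\ell)$, where $\ell$ lists the other users' actions. The profile at time $t$ is $s_t=(i_t,\ell_t)$, and $\bar z_t$ is the empirical distribution of profiles. For $j\ne k$, the regret of $A$ is

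$$C_t(j,k)=\frac1t\sum_{\tau\le t:\,i_\tau=j}\big(U(k,\ell_\tau)-U(j,\ell_\tau)\big).$$

Regrets are linear in $\bar z_t$, and a CE is a distribution at which no user has a positive regret. Thus $\bar z_t$ approaches the CE set exactly when all positive regrets vanish.

In the throughput models of [1], [16], a user with physical rate $R$ on a Class-1 BS with $n$ users receives $R/n$. On a Class-2 BS each user receives $(\sum_a1/R_a)^{-1}$, where the sum runs over the users of that BS. The convergence theorems of [1] are stated for arbitrary bounded payoffs, and we allow the same generality unless we say otherwise.

### B. Switching Rules and Feedback

For each action $j$, a user receives a separate signal $Y_t^j\in\mathbb R^d$, where $d=0$ is allowed. As in [1], signals are time averages. A *feedback policy* produces uniformly bounded reports $V_t^j$ from the history up to time $t$, and $Y_t^j=t^{-1}\sum_{\tau\le t}V_\tau^j$. Equivalently, signals are bounded and have increments $O(1/t)$. The policy is *stationary* if each report is a fixed function of $s_t$.

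A *rule* $f$ consists of maps $f_j:\mathbb R^{m-1}\times\mathbb R^d\to\mathbb R_+^{m-1}$. A user at $j$ moves to $k\ne j$ with probability

$$f_{jk}\big(C_t(j,\cdot),Y_t^j\big),$$

and otherwise stays. First actions are uniform, and users randomise independently given the past. We write $x^+$ for the componentwise positive part and $e_k$ for a unit vector.

*Definition 1:* A rule is *admissible* if it is locally Lipschitz and satisfies:

- (A1) $f_j(x,y)=f_j(x^+,y)$, and $f_{jk}(x,y)>0$ exactly when $x_k>0$;
- (A2) $\sum_{k\ne j}f_{jk}(x,y)<1$;
- (A3) $\int_0^\infty f_{jk}(re_k,0)\,dr=\infty$.

It is *conservative* if there are functions $P_j$ with $f_j(x,y)=\nabla P_j(x)$ for all $j,x,y$.

Condition (A3) follows from (A1) whenever $f_{jk}(re_k,0)$ is nondecreasing in $r$. A two-action rule with constant signals acts as a conservative rule, since a continuous function of one variable has an antiderivative.

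### C. Example: The RLNF Rule

RLNF uses estimated regrets $B_t$, network-measured regrets $Y_t$ and an exploration rate $\delta_t=\delta/t^\gamma$, where $0<\delta<1$ and $0\le\gamma<1/4$. It moves from $j$ to $k$ with probability

$$(1-\delta_t)\min\left\{\frac{B_t^+(j,k)}{\epsilon+\sum_lB_t^+(j,l)},\frac{Y_t^+(j,k)}{\epsilon+\sum_lY_t^+(j,l)}\right\}+\frac{\delta_t}m.\tag{1}$$

One obstacle to convergence is elementary. Let a user have sole access to two Class-1 BSs with rates 2 and 3. The estimator in [1, eq. (9)] values the other BS at half its rate, so $Y_t\le0$ and only exploration causes switches. The flips are symmetric and $\sum\delta_t=\infty$, so $\mathbf E\,C_t(1,2)\to1/2$. This contradicts [1, Corollary 1].

A better estimator would remove that obstacle. We therefore grant perfect information, $B_t=Y_t=C_t$, and drop the exploration that was needed for estimation. Then (1) becomes the admissible rule

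$$f^\epsilon_{jk}(x)=\frac{x_k^+}{\epsilon+\sum_lx_l^+}.\tag{2}$$

For $m=3$ and $\epsilon=0$, its line integral around the triangle $(0,0)\to(1,0)\to(1,1)\to(0,0)$ is

$$1+(1-\ln2)-1=1-\ln2>0.\tag{3}$$

Our main construction turns any nonzero loop integral into a permanent source of regret.

## IV. Limits of Feedback and Normalisation

### A. Convergence Properties

***Theorem 1:*** *Let $f$ be an admissible rule for $m\ge2$ actions, used by $A$.*

*(a) If $f$ is conservative, then $C_t^+\to0$ almost surely, in every finite game and under every feedback policy, whichever admissible rules the other users follow. This remains true if all users' probabilities carry errors that tend to zero almost surely.*

*(b) If $f$ is not conservative, there are a finite game in which all other users have two actions, a stationary feedback policy, and $c>0$ such that, whichever admissible rules the others follow,*

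$$\Pr\Big(\liminf_{t\to\infty}\max_{j\ne k}C_t(j,k)\ge c\Big)>0.\tag{4}$$

*Consequently, self-play of $f$ approaches the CE set almost surely, for all finite games with $m$ actions per user and all feedback policies, if and only if $f$ is conservative.*

*Proof:* Appendices A and B prove (a) and (b). For the last statement, give each two-action user in (b) another $m-2$ actions that pay less than all its existing payoffs. With positive probability nobody starts on such an action. By (A1) nobody then uses one, and $f$ acts for these users as an admissible two-action rule. ∎

*Remark 1:* Each row has its own signal, as in (1). If one shared signal multiplied all rows of a conservative rule by the same positive continuous factor, the proof of (a) would still apply. Such a signal leaves the user's stationary distribution unchanged.

### B. Normalisation With Perfect Feedback

Theorem 1 leaves open whether the failure of (2) disappears as $\epsilon\to0$ in a fixed game. It need not.

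***Theorem 2:*** *There are a finite game with payoffs in $[1,2]$ and constants $c,\epsilon_0>0$ such that (4) holds whenever all users follow (2) with $0<\epsilon\le\epsilon_0$. User $A$ has three actions and the others have two.*

*Proof:* See Appendix B. ∎

*Remark 2:* The argument in [1, Appendix A] takes an invariant vector of the normalised matrix and supposes that it balances the unnormalised regrets. This need not hold when the rows have different normalisers.

### C. Feedback in the Smallest Network

***Theorem 3:*** *Let $f$ be an admissible two-action rule that is not independent of its signals. There are a network with two users and two BSs, each of either class, a history-dependent feedback policy, and $c>0$ with the following property. If both users follow $f$, then with positive probability all four regrets eventually stay above $c$. This also holds if $f$ is mixed with uniform exploration at a given rate $\delta_t\to0$.*

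*Proof:* See Appendix C. ∎

The theorem covers arbitrarily weak dependence on the signal. It also covers the minimum in (1) with $B_t=C_t$ and a strictly positive network term chosen by the operator: write that term as $e^y$.

## V. Evaluation

### A. The Best Possible Normalisation

Call a rule *proportional* if $f_{jk}(x)=x_k^+/N_j(x^+)$, with $N_j$ positive and continuous.

***Corollary 1:*** *An admissible proportional rule converges in self-play in all finite games with $m$ actions per user if and only if each $N_j$ is a function of $\|x^+\|_2$. Every such rule satisfies*

$$f_{jk}(x)<\frac1{\sqrt{m-1}},$$

*and this constant cannot be lowered.*

*Proof:* Suppose $\nabla P_j=x^+/N_j$. Then $P_j$ is constant on each set $\{x\ge0:\|x\|_2=r\}$, because its gradient is normal to that connected set. Hence $P_j$, and so $N_j$, depends only on $r$. Conversely, if $N_j=n(r)$, then $\int_0^{\|x^+\|_2}r\,dr/n(r)$ is a potential. Theorem 1 gives the equivalence.

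At a point with equal positive coordinates, (A2) reads $\sqrt{m-1}\,r/n(r)<1$. The bound follows because $f_{jk}\le r/n(r)$. The admissible rule

$$f_{jk}(x)=\frac{x_k^+}{\epsilon+\sqrt{m-1}\,\|x^+\|_2}\tag{5}$$

approaches it at $x=re_k$ as $r/\epsilon\to\infty$. ∎

The table compares the three rules for $m\ge3$. The rule of [3] is conservative because each component depends only on its own coordinate.

| Rule | Supremum of $f_{jk}$ | Converges in every game |
|---|---|---|
| $\min\{x_k^+/\mu,1/m\}$, from [3] | $1/m$ | yes |
| Sum normalisation (2) | $1$ | no |
| Euclidean normalisation (5) | $1/\sqrt{m-1}$ | yes |

### B. A Payoff-Based Repair

***Corollary 2:*** *In (1), replace the minimum by (5) evaluated at $B_t(j,\cdot)$, and take $0<\gamma<1/4$. If all users do so and observe their own payoffs exactly, then $\bar z_t$ approaches the CE set almost surely in every finite game.*

*Proof:* Let $p_t$ be the user's action probabilities. With the estimator of [1], [3], the difference $B_t(j,k)-C_t(j,k)$ is the time average of

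$$\Big(\mathbb 1_{\{i_\tau=k\}}\frac{p_\tau(j)}{p_\tau(k)}-\mathbb 1_{\{i_\tau=j\}}\Big)U(k,\ell_\tau).$$

These are martingale differences with second moments $O(\tau^\gamma)$. Since $\sum\tau^{\gamma-2}<\infty$, their average tends to zero almost surely. Theorem 1(a) applies with vanishing errors. ∎

## VI. Conclusion

Within the admissible class, convergence to CE in all games and under all feedback policies forces a switching rule to be a gradient that ignores its signals. For proportional rules, this leaves a factor of order $\sqrt m$ to be gained in switching probability over [3], and (5) attains it. We have not decided whether (2) fails within the Class-1 and Class-2 throughput models, or whether Theorem 2 persists when all users explore.

## Appendix A: Proof of Theorem 1(a)

Let $\Theta_t$ collect all users' regrets and signals, together with any further time averages of bounded quantities. It lies in a compact set $\mathcal X$ and has increments $O(1/t)$. Let $Q^a(\Theta)$ be the transition matrix of user $a$, and let $Q(\Theta)=\bigotimes_aQ^a(\Theta)$ act on functions of the profile.

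For a continuous function $\psi(\Theta,s)$, put $\psi_t=\psi(\Theta_t,s_t)$. Let $\mathcal E(t_1,\eta)$ be the event that

$$\Big|\sum_{\tau=a+1}^b\psi_\tau\Big|\le\eta b\qquad\text{for all }b>a\ge t_1.$$

On this event, summation by parts gives

$$\Big|\sum_{\tau=a+1}^b\frac{\psi_\tau}\tau\Big|\le\eta+\eta\sum_{\tau=a+1}^b\frac1\tau.\tag{6}$$

***Lemma 1:*** *Suppose $Q(\Theta)^n\psi(\Theta,\cdot)\to0$ uniformly on $\mathcal X$, and let $\eta>0$.*

*(i) If the errors in the users' probabilities vanish almost surely, then almost surely $\mathcal E(t_1,\eta)$ holds for all large $t_1$.*

*(ii) If the errors are bounded by a deterministic null sequence, the probability of $\mathcal E(t_1,\eta)$ given the history to $t_1$ tends to one as $t_1\to\infty$. The convergence is uniform over histories, and over policies with a common bound on reports.*

*Proof:* Fix $n$ with $|Q^n\psi|\le\eta/2$, and put $\Psi=\sum_{r<n}Q^r\psi$. Since $\psi=Q^n\psi+\Psi-Q\Psi$,

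$$\begin{aligned}\psi_t={}&(Q^n\psi)(\Theta_t,s_t)+[\Psi(\Theta_t,s_t)-\Psi(\Theta_{t+1},s_{t+1})]\\&+[\Psi(\Theta_{t+1},s_{t+1})-\Psi(\Theta_t,s_{t+1})]\\&+[\Psi(\Theta_t,s_{t+1})-(Q\Psi)(\Theta_t,s_t)].\end{aligned}$$

The first bracket telescopes, and the second tends to zero uniformly. The third is a bounded martingale difference plus a term of the order of the errors. By Azuma's inequality, the martingale started at $t_1$ exceeds $\eta t/8$ in norm at time $t$ with conditional probability exponentially small in $t$. Summing over $t\ge t_1$ gives (ii), and the Borel–Cantelli lemma gives (i). ∎

The next lemma proves Theorem 1(a) and adds a uniform statement needed later.

***Lemma 2:*** *Under the hypotheses of Theorem 1(a), $C_t^+\to0$ almost surely. If there are no errors, then for each $h>0$ there is $h'>0$ with the following property. Given a history to $t_1$ with $\max C_{t_1}\le h'$, we have $\max C_t\le h$ for all $t\ge t_1$, with probability tending to one uniformly as $t_1\to\infty$.*

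*Proof:* Normalise $P_j(0)=0$. For a regret matrix $w$ with rows $w_j$, put $P(w)=\sum_jP_j(w_j)$ and $W(w)=\langle\nabla P(w),w\rangle$. By (A1) and integration along rays, both vanish when $w\le0$ and are positive otherwise. Taylor's formula gives

$$P(C_t)-P(C_{t-1})=\frac{\psi_t-W(C_t)}t+O(t^{-2}),$$

where $\psi(\Theta,(i,\ell))=\big((Q^A(\Theta)-I)U(\cdot,\ell)\big)(i)$.

By (A2) and compactness, $Q^A=\beta I+(1-\beta)R$ with $R$ stochastic and $\beta\in(0,1)$ fixed. Expanding the powers bounds $\|(Q^A)^{n+1}-(Q^A)^n\|_\infty$ by the $\ell_1$ distance between $\mathrm{Bin}(n+1,1-\beta)$ and $\mathrm{Bin}(n,1-\beta)$. This distance tends to zero. As $Q$ is a tensor product of stochastic matrices, Lemma 1 applies to $\psi$.

Fix $\rho>0$. On the compact range of the regrets, $P\ge\rho$ implies $W\ge2\alpha$ for some $\alpha>0$. Take $\eta\le\min(\alpha,\rho/2)$. On $\mathcal E(t_1,\eta)$, if $a\ge t_1$ and $P(C_\tau)\ge\rho$ for $a<\tau\le b$, then (6) yields

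$$P(C_b)\le P(C_a)+\rho/2-\alpha\sum_{\tau=a+1}^b\frac1\tau+O(1/a).$$

For large $t_1$, therefore, $P(C_t)$ falls below $\rho$ at some time $t\ge t_1$ and never exceeds $2\rho$ afterwards. Since $\rho$ is arbitrary, the first claim follows.

For the second, choose $\rho$ so that $P\le2\rho$ implies $\max w\le h$. Then choose $h'$ so that $\max w\le h'$ implies $P<\rho$. ∎

## Appendix B: Proof of Theorems 1(b) and 2

We first find payoffs that drive the regrets of $A$ around a robust cycle. We then build a game whose other users supply these payoffs. Distances are in the maximum norm.

### A. The Averaged System

Let $\xi=(w,y)$ list the regrets and signals of $A$. Draw an edge $j\to k$ when $w_{jk}>0$. Let $O$ be the open set of states in which some vertex is reachable from all vertices. Every state in $O$ has a positive regret.

On $O$, some column of $(Q^A)^m$ is positive. Hence $Q^A$ has a unique stationary distribution $\pi(\xi)$, which is locally Lipschitz in $\xi$. The rows of $(Q^A)^n$ converge to it uniformly on compact subsets of $O$.

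Consider the system with controls $u\in\mathbb R^m$ and $v\in\mathbb R^{md}$,

$$\dot w_{jk}=\pi_j(u_k-u_j),\qquad\dot y=v,\qquad\pi\in\Pi(\xi).\tag{7}$$

For Theorem 1(b), set $\Pi(\xi)=\{\pi(\xi)\}$.

For Theorem 2, take $m=3$ and $d=0$. Let $\Pi(w)$ consist of the stationary distributions of all matrices of the following form. If $w_j$ has a positive entry, row $j$ is $w_j^+/\sum_kw_{jk}^+$. Otherwise it is any distribution on $\{j\}\cup\{k:w_{jk}=0\}$.

This correspondence has closed graph. Its values are convex, because the conditions are linear in $\pi$ and the flows $\pi_jQ_{jk}$. If $w^n\to w\in O$ and $\epsilon_n\to0$, every limit of the transition matrices of (2) has the above form. So on each compact subset of $O$, the graph of the stationary distribution of (2) lies arbitrarily close to the graph of $\Pi$ once $\epsilon$ is small.

***Lemma 3:*** *In either case there are a compact set $K\subset O$ with nonempty interior and a continuous control $a(\sigma,\xi)=(u,v)$ on $[0,1]\times K$, vanishing at $\sigma=0,1$, with the following property. For each $\xi\in K$, system (7) with control $a(\cdot,\xi)$ has a unique solution from $\xi$. It stays in $O$ on $[0,1]$ and ends in the interior of $K$. After relabelling, the edges of every state in $K$ are $k\to1$ for $k\ge2$.*

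*Proof:* Steps 1–4 treat Theorem 1(b), where uniqueness follows from the Lipschitz property.

*Step 1: The set $K$.* Relabel so that the form $\sum_kf_{1k}(x,y^1)\,dx_k$ is not exact on $(x,y^1)$-space. This is possible, since a primitive would have zero derivative in $y^1$ and would serve as $P_1$. Some closed polygon $\Gamma$ based at the origin therefore has nonzero integral. Give it a $C^1$ parametrisation.

For $\lambda\in[-1,1]$, let $\Gamma_\lambda$ be $|\lambda|\Gamma$, traversed backwards if $\lambda<0$. Its integral $I(\lambda)$ is continuous and odd. Replacing $\Gamma$ by a maximiser, we may assume

$$|I(\lambda)|\le I(1)=\Delta,\qquad\Delta>0.$$

Let $J$ bound $\sum_k\int|f_{1k}\dot x_k|$ on all these loops, and put $E^*=2\Delta+J+2$.

Define the *energy* of an entry by $E_{jk}=H_{jk}(w_{jk})$, where

$$H_{jk}(r)=\int_0^{r^+}f_{jk}(r'e_k,0)\,dr'.$$

By (A1) and (A3), $H_{jk}$ is an increasing bijection of $[0,\infty)$. Let $K$ be given by

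$$|y|\le1,\qquad\sum_{k\ge2}|E_{k1}-E^*|\le2\Delta,$$

with all other entries of $w$ in $[-3M,-M]$. We choose $M$ in Step 4.

*Step 2: Four moves.* Between moves, $y=0$ and the edges form a tree directed towards a root. An entry is *idle* during a move if it is neither a tree edge nor one that the move prescribes. For now, suppose idle entries stay negative, so that they do not affect $\pi$. Unspecified controls are zero.

*Parking.* If the root is $j$, then $\pi=e_j$ as long as $w_j\le0$. Constant controls therefore move row $j$ along any segment in the nonpositive orthant, and change nothing else. We move it first to $(-2M,\dots,-2M)$. We then raise to zero the entries that the next move needs.

*Pumping.* The tree is the star with root 1, and row 1 starts at zero. Let $(w_1,y^1)=(x,y^1)$ follow $\Gamma_\lambda$, and prescribe $w_{k1}$ through

$$\dot E_{k1}=-f_{1k}(x,y^1)\dot x_k.$$

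While these energies are positive, $\pi_1>0$ and $\pi_kf_{k1}=\pi_1f_{1k}$. Take $u_k=\dot x_k/\pi_1$ for $k\ge2$, and $v^1=\dot y^1$. Then (7) gives $\dot w_{1k}=\dot x_k$ and $\dot E_{k1}=-f_{k1}\pi_ku_k=-f_{1k}\dot x_k$, as prescribed. The move ends at a star whose total energy has changed by $-I(\lambda)$.

*Reversal.* The root is $j$, the edge $k\to j$ has energy $E>0$, and $w_{jk}=0$. For unit time apply

$$u_k=H_{jk}^{-1}(E)+H_{kj}^{-1}(E).$$

Here $\pi_j+\pi_k=1$ and $\pi_jf_{jk}=\pi_kf_{kj}$. Thus $E_{jk}+E_{kj}$ stays equal to $E$, while $w_{jk}-w_{kj}$ increases at rate $u_k$ and ends at $H_{jk}^{-1}(E)$. These two facts force $w_{kj}=0$ and $E_{jk}=E$ at the end. The edge has been reversed with its energy intact, and $k$ is the root.

*Transfer.* The root is $k\ge3$, the tree contains $2\to1\to k$, and $w_{k2}=0$. Raise $w_{k2}$ linearly until $E_{k2}=1$. Next move $E_{1k}$ linearly to $E^*$. Finally, lower $w_{k2}$ linearly to zero. Throughout, prescribe $E_{21}$ so that the sum of the three energies is constant.

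To realise this path, take $u_2=\dot w_{k2}/\pi_k$, and in the middle stage take $u_1=-\dot w_{1k}/\pi_1$. The denominators are positive where used. The three edges carry a common stationary flow $\phi$, so (7) gives

$$\dot E_{k2}=\phi u_2,\qquad\dot E_{21}=\phi(u_1-u_2),\qquad\dot E_{1k}=-\phi u_1.$$

These sum to zero, as prescribed.

*Step 3: The cycle.* From $\xi\in K$, first move $y$ to zero with $u=0$. Put $e=\sum_{k\ge2}(E_{k1}-E^*)$, and pump with $\lambda$ equal to $2e/\Delta$ clipped to $[-1,1]$. Then, for each $k=2,\dots,m$, reverse $k\to1$, transfer if $k\ge3$, and reverse back. Park before every pump, reversal and transfer, and at the end.

The total absolute deviation of the tree energies from $E^*$ is at most $2\Delta+J$ during pumping. Completed reversals preserve it. Transfers do not increase it, apart from the unit temporarily lent to $k\to2$. All energies required to be positive are therefore at least 1.

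At the end, $E_{k1}=E^*$ for $k\ge3$, and $E_{21}-E^*=e-I(\lambda)$. If $|e|\le\Delta/2$, this has absolute value at most $3\Delta/2$. If $\Delta/2\le|e|\le2\Delta$, then $I(\lambda)=\Delta\operatorname{sign}e$, and the absolute value is at most $\Delta$. The energy constraint of $K$ thus holds strictly.

*Step 4: Idle entries and continuity.* Outside parking, the controls $u$ depend only on the initial energies. So $2\int|u|$ over those moves has a bound $B$ independent of $M$. Take $M>B$.

Whenever an entry becomes idle, it lies in the root's row, and parking resets it to $-2M$. Idle entries therefore stay at most $-M+B<0$, as supposed. Every row is reset at least once, so all entries outside the final star end in $(-3M,-M)$. The final state is interior to $K$.

Within each stage, the controls are jointly continuous in time and $\xi$. System (7) is invariant under changes of speed. Reparametrise each unit stage by $3\sigma^2-2\sigma^3$, and compress their concatenation to $[0,1]$. This gives $a$.

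*Step 5: The case of Theorem 2.* Use the same moves with $H_{jk}(r)=r^+$ and the triangle in (3). Then $I(\lambda)=\lambda(1-\ln2)$. At interior times of a nontrivial move, $\Pi$ is a single point:

- in parking, $\pi=e_j$;
- in reversal and transfer, $\pi$ is uniform on the two-cycle or three-cycle;
- in pumping, $\pi_1=1/2$ and $\pi_k=x_k^+/(2\sum_lx_l^+)$.

The denominators in the controls are thus constants, which we also use at the endpoints. The identities above still hold, and the controls and endpoints remain continuous in $\xi$.

It remains to check uniqueness at the start of a move. For a short time the tree edges persist, so every $\pi\in\Pi$ gives the root positive mass. The root's row therefore moves at once in the prescribed direction. In parking it is then strictly negative, and in the other moves it acquires the prescribed positive entries. From then on the listed values of $\pi$ determine the solution. ∎

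### B. An Autonomous Controller

We use the standard compactness and continuous-dependence theorem for differential inclusions [15, §§7–8], in the following form.

*Let $\Phi$ be locally bounded on an open set, with closed graph and nonempty convex values. Suppose every solution of $\dot Z\in\Phi(Z)$ from a compact set $\mathcal K$ continues to time $T$. Then these solutions form a compact set in the uniform norm. For each $\rho>0$ there is $\zeta>0$ such that every $\zeta$-solution on $[0,T']$, $T'\le T$, starting within $\zeta$ of $\mathcal K$ stays within $\rho$ of one of them.*

Here a *$\zeta$-solution* is an absolutely continuous path with $(Z,\dot Z)$ almost everywhere within $\zeta$ of the graph of $\Phi$.

Extend $a$ continuously to all arguments, with $a=0$ for $\sigma\notin[0,1]$. Apply the theorem to (7), adjoining time and a constant parameter $\mu$ as variables. We obtain $\zeta_0>0$ such that the control $a(\cdot,\mu)$ takes $\xi\in K$ to the interior of $K$ whenever $|\mu-\xi|\le\zeta_0$.

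Now let $\mu$ be a memory variable, and let $\mathcal B$ be a closed ball containing $K$ in its interior. Add a clock in $\mathbb R^2\setminus\{0\}$ with radius $\varrho$ and angle $\theta$, measured modulo 4. Couple (7) to

$$\dot\theta=1,\qquad\dot\varrho=1-\varrho,\qquad\dot\mu=\beta(\theta)(\xi-\mu),\qquad(u,v)=a(\theta-1,\mu).$$

Here $\beta\ge0$ is continuous, is supported in $[0,1]$, has positive integral, and satisfies $e^{-\int\beta}\operatorname{diam}\mathcal B<\zeta_0$. The memory copies the state during phase $[0,1]$, and the cycle runs during $[1,2]$. Only the clock moves during $[2,4]$.

Let $Z\in\mathbb R^D$ list $\xi$, $\mu$ and the Cartesian coordinates of the clock. The system has the form

$$\dot Z\in\Phi(Z)=\Big\{\sum_j\pi_jg_j(Z):\pi\in\Pi(\xi)\Big\}.$$

The regret part of $g_j$ has entries $u_k-u_j$ in row $j$ and zeros elsewhere. Its other components do not depend on $j$. Put

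$$\mathcal K=K\times\mathcal B\times\{1/2\le\varrho\le2,\ 2\le\theta\le4\}.$$

Every solution from $\mathcal K$ with initial phase $\theta_0$ is interior to $\mathcal K$ at the *return time* $7-\theta_0\in[3,5]$. In particular, it continues forever.

By compactness there is $\rho>0$ with two properties. The closed $3\rho$-neighbourhood $\mathcal N$ of these trajectories on $[0,6]$ lies in the domain of $\Phi$. The $3\rho$-neighbourhood of their return points lies in $\mathcal K$. Take the corresponding $\zeta\le\rho$ for $T=6$.

From now on, multiply $u$ and all $g_j$ by one continuous cutoff that equals 1 on $\mathcal N$ and has compact support in the domain of $\Phi$. Let $\omega$ be a common modulus of continuity of the $g_j$. Put

$$\varphi(Z)=\sum_j\pi_j(\xi)g_j(Z),$$

using the stationary distribution of the actual rule, and set $\varphi=0$ off the support. For Theorem 2, choose $\epsilon_0$ so that $(Z,\varphi(Z))$ is within $\zeta/3$ of the graph of $\Phi$ whenever $Z\in\mathcal N$ and $\epsilon\le\epsilon_0$. For Theorem 1(b), it lies on that graph.

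### C. The Game

Take $b$ with $\mathcal N\subset[-b,b]^D$. Choose $\Lambda$ large, and then $h$ small with $2b/h$ an integer, so that

$$b/\Lambda+\omega\big(2h+\Lambda\omega(h)\big)\le\zeta/3.\tag{8}$$

Fix an interior point $Z^*$ of $\mathcal K$, with regret part $w^*$. Besides $A$, the game has two kinds of users. Both have actions $\{0,1\}$ and zero signals.

There are $2m-1$ *starters*, each with payoff equal to its action. The number of starters playing 1 is the *mode*. Mode $2m-1$ is the running mode, and the others are preparatory.

There is one *meter* $(\nu,\vartheta)$ for each coordinate $\nu\le D$ and each midpoint $\vartheta$ of the partition of $[-b,b]$ into intervals of length $h$. Its action 0 always pays zero. Define the reading

$$\hat Z_\nu(s)=-b+h\cdot\#\{\vartheta:\text{meter }(\nu,\vartheta)\text{ plays }1\}.$$

We now specify the remaining payoffs and a vector $F(s)\in\mathbb R^D$.

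*Running mode.* Action $k$ pays $A$ the amount $\Lambda u_k(\hat Z(s))$. Put $F(s)=\Lambda g_i(\hat Z(s))$, where $i$ is the action of $A$. Action 1 pays meter $(\nu,\vartheta)$ the amount $F_\nu(s)-\vartheta$.

*Preparatory modes.* Assign to these modes, in order, the actions $1,2,1,3,\dots,1,m,1$ of $A$. The assigned action pays zero. Any other action $l$ pays:

- $(2m-1)w^*_{kl}$ in the mode assigned $k\ge2$;
- $1$ in the first $m-1$ modes assigned 1;
- $(2m-1)w^*_{1l}-(m-1)$ in the last one.

The regret part of $F(s)$ is the one-round regret matrix of $A$, and its other components are those of $Z^*$. Action 1 pays meter $(\nu,\vartheta)$ the amount $Z^*_\nu-\vartheta$.

In every mode, the report to $A$ is the signal part of $F(s)$. This policy is stationary. The first components of $Z_t=t^{-1}\sum_{\tau\le t}F(s_\tau)$ are then exactly the regrets and signals of $A$.

### D. Persistence of Regret

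*Entering $\mathcal K$.* Consider the following history. Each preparatory mode lasts $L$ rounds, after which one starter switches to 1. User $A$ plays the assigned actions. Each meter plays 1 throughout if $Z^*_\nu>\vartheta$, and 0 otherwise. At time $t_1=(2m-1)L+1$, only the last starter switches.

Every switch follows a positive regret, so this history has positive probability by (A1) and (A2). It gives $Z_{t_1-1}=Z^*$. For large $L$ we have $Z_{t_1}\in\mathcal K$, and the meters' positive regrets are $O(1/L)$. No starter ever returns to 0, because its regret for doing so is negative.

Condition on this history. Apply Lemma 2 to each meter, and Lemma 1(ii) to $\psi=g_i(Z)-\varphi(Z)$. The hypothesis of Lemma 1 holds by uniform convergence of $(Q^A)^n$ on the support of the cutoff. For any $\eta>0$ and all large $L$, with probability at least $1/2$, both (6) holds and all meters' regrets stay at most $h$ from $t_1$ on. We work on this event.

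*Accuracy of the meters.* A meter's own action changes $F$ by at most $\Lambda\omega(h)$. For $t\ge t_1$, its regrets $C'_t$ therefore satisfy

$$\big|C'_t(0,1)-C'_t(1,0)-(Z_{t,\nu}-\vartheta)\big|\le\Lambda\omega(h).$$

If the meter plays 1 at time $t$, then $C'_t(0,1)\ge0$. Indeed, either it has never played 0, or this regret was positive when it last left 0 and has only been rescaled since. As $C'_t(1,0)\le h$, we get $\vartheta\le Z_{t,\nu}+h+\Lambda\omega(h)$.

Symmetrically, a meter playing 0 has $\vartheta\ge Z_{t,\nu}-h-\Lambda\omega(h)$. Counting midpoints gives

$$|\hat Z(s_t)-Z_t|\le2h+\Lambda\omega(h)\qquad\text{whenever }Z_t\in\mathcal N.$$

*Returning to $\mathcal K$.* We have $Z_t-Z_{t-1}=(F(s_t)-Z_{t-1})/t$. By (8), while the process is in $\mathcal N$,

$$Z_t-Z_{t-1}=\frac\Lambda t\big(\varphi(Z_t)+\psi_t+r_t\big),\qquad|r_t|\le\zeta/3.$$

Suppose $Z_{t'}\in\mathcal K$ for some $t'\ge t_1$. Interpolate the points $Z_t-\Lambda\sum_{\tau=t'+1}^t\psi_\tau/\tau$ linearly at the times $\sigma_t=\Lambda\sum_{\tau=t'+1}^t1/\tau$. While $\sigma_t\le6$, the subtracted term is at most $\eta(\Lambda+6)$ by (6), and all steps are $O(1/L)$.

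For $\eta$ small and $L$ large, the interpolation is thus a $\zeta$-solution for as long as $Z_t\in\mathcal N$. It stays within $\rho$ of a true solution. So $Z_t$ stays within $2\rho$ of that solution, and its next step cannot leave $\mathcal N$. By induction this continues to the return time, when $Z_t\in\mathcal K$ again.

Repeating the argument gives $Z_t\in\mathcal N$ for all $t\ge t_1$. On the compact set $\mathcal N$, the largest regret has a positive minimum $c$. This proves (4) and Theorem 1(b).

For Theorem 2, the game and $c$ do not depend on $\epsilon\le\epsilon_0$, although $L$ does. A common affine rescaling puts the payoffs in $[1,2]$ and multiplies $c$ and $\epsilon_0$ by the same factor. ∎

## Appendix C: Proof of Theorem 3

Norms in this appendix are Euclidean.

*The network.* Since $f$ depends on a signal, there are regrets $w_{12},w_{21}>0$ and signal vectors $y_0,y_1$ that give distinct stationary distributions $\pi^0,\pi^1$. The four products $z^{pq}=\pi^p\otimes\pi^q$ are linearly independent. Hence

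$$z=\tfrac18\big(3z^{00}+z^{01}+z^{10}+3z^{11}\big)$$

is interior to their convex hull, relative to the simplex. As a $2\times2$ matrix, $z$ is symmetric with positive entries, and $\det z=\det(\pi^0,\pi^1)^2/8>0$. Put

$$\alpha_1=\frac{z_{22}w_{12}+z_{12}w_{21}}{\det z},\qquad\alpha_2=\frac{z_{12}w_{12}+z_{11}w_{21}}{\det z}.$$

Give both users the positive rates $R^1=(2\alpha_1+4\alpha_2)/3$ and $R^2=(4\alpha_1+2\alpha_2)/3$. In either class, BS $k$ pays $R^k$ to a lone user and $R^k/2$ when shared. So leaving a shared BS $k$ gains $\alpha_k$. At $z$, each user's regrets are

$$z_{11}\alpha_1-z_{12}\alpha_2=w_{12},\qquad z_{22}\alpha_2-z_{12}\alpha_1=w_{21}.$$

Since $z$ is interior, there is $\rho>0$ such that every distribution $z'$ admits a pair $(p,q)$ with

$$\langle z'-z,\,z^{pq}-z\rangle\le-\rho|z'-z|.\tag{9}$$

Choose $r>0$ so that two conditions hold whenever $|z'-z|\le2r$. All four regrets at $z'$ exceed $c=\min(w_{12},w_{21})/2$. For each $(p,q)$, the product of the users' stationary distributions under signals $y_p,y_q$ is within $\rho/2$ of $z^{pq}$.

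*Reaching $z$.* Let the users play $(1,1),(2,2),(1,2),(2,1)$ in order, holding $(j,k)$ for $\lfloor Lz_{jk}\rfloor$ rounds, under constant signals. The first two changes follow positive regrets because $\alpha_1,\alpha_2>0$. At the third, the relevant cumulative regrets are $Lw_{12}+O(1)$ and $Lw_{21}+O(1)$. For large $L$, this history has positive probability and ends at a time $t_1$ with $|\bar z_{t_1}-z|\le r$.

*The policy.* Fix a small $h>0$ and put $t_{n+1}=\lceil(1+h)t_n\rceil$. At time $t_n$, the network picks $(p,q)$ satisfying (9) for $z'=\bar z_{t_n}$. It moves the two users' signals linearly to $y_p,y_q$ over $\lceil h^2t_n\rceil$ rounds and holds them until $t_{n+1}$. The increments are $O(1/t)$, uniformly in $L$.

*Staying near $z$.* Let $\psi$ be the point mass at $s$ minus the product stationary distribution, multiplied by a continuous cutoff. Take the cutoff equal to 1 within $2r$ of $z$ and supported where all regrets are positive. By Lemma 1(ii), which permits the exploration, $\mathcal E(t_1,\eta)$ has conditional probability at least $1/2$ for large $L$.

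On this event, suppose $|\bar z_{t_n}-z|\le r$. For small $h$, the empirical distribution stays within $2r$ of $z$ until $t_{n+1}$. The distribution $\tilde z$ of play during $(t_n,t_{n+1}]$ then satisfies

$$|\tilde z-z^{pq}|\le\rho/2+O(h)+O(\eta/h)\le\rho,$$

on choosing $h$ small, then $\eta$ small, then $L$ large. By (9), $\langle\bar z_{t_n}-z,\tilde z-z\rangle\le0$. With $h_n=1-t_n/t_{n+1}\le2h$, we obtain

$$|\bar z_{t_{n+1}}-z|^2\le(1-h_n)^2r^2+2h_n^2\le r^2$$

for small $h$. By induction, $|\bar z_t-z|\le2r$ for all $t\ge t_1$, so all four regrets stay above $c$. ∎
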